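# Possibilistic networks: nearly optimal approximation of Bayesian and credal networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Levray, Benferhat and Tabia showed that *MAP* inference in possibilistic networks is *NP*-complete, and proposed using these networks to approximate credal networks. This paper determines how well that can be done without changing the graph, up to a doubly logarithmic factor in the exponent. Consider a credal network with $n$ variables, bounded in-degree and bounded domains. A randomized table-by-table transformation yields a product-based possibilistic network on the same graph, with domains enlarged to at most $K$ values. With high probability, it matches the upper probabilities of all partial instantiations within a factor $2^{O(n\log\log K/\log K)}$. Conversely, for large $n$, no transformation that keeps the graph and uses $K$ values guarantees a factor better than $2^{\Omega(n/\log K)}$, even for *MAP* in Boolean Bayesian networks. With auxiliary variables and interval-valued degrees, polynomial size suffices to match lower and upper probabilities within $1+\varepsilon$, when credal sets are listed by their vertices. Finally, under the compatible-network semantics, maximin *MAP* in interval-based possibilistic networks is $\Sigma_3^p$-complete.

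## 1 Introduction

Bayesian, credal and possibilistic networks all describe uncertainty by a directed acyclic graph and local tables. The first two eliminate a variable by summing over its values, while the third takes a maximum. This difference shows in the cost of finding a maximum a posteriori explanation (*MAP*). The problem is $NP^{PP}$-complete in Bayesian networks [18], whereas Levray, Benferhat and Tabia [15] proved it *NP*-complete in possibilistic networks.

Their paper closes with two proposals. One is to query credal networks through possibilistic approximations. The other is a conjecture that their *MAP* results extend to interval-based possibilistic networks. We address both, with emphasis on the first.

The obstacle to approximation is that a sum over $n$ Boolean variables can exceed its largest term by a factor $2^n$. Our main result is that, for bounded in-degree and bounded domains, the loss can be reduced to $(1+\varepsilon)^n$ **on the same graph, whatever its treewidth**. Each variable receives a number of additional values that does not depend on $n$, and each table is transformed separately, using randomness. With high probability, the resulting product-based network approximates the upper probabilities of all partial instantiations at once. The transformation uses $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ values per variable. We prove, without any complexity assumption, that $2^{\Omega(1/\varepsilon)}$ are necessary.

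For interval-based networks, read as sets of compatible networks, the conjecture holds for upper degrees. It fails for lower degrees unless the polynomial hierarchy collapses.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 defines the quality of an approximation, and Section 5 outlines the solution. Section 6 proves the two bounds for transformations that keep the graph. Section 7 treats interval-based networks.

## 2 Background notions

Logarithms are in base 2. Two nonnegative numbers are *within a factor $c$* if each is at most $c$ times the other.

The variables $X_1,\dots,X_n$ are listed in topological order. Their domains satisfy $2\le |D_i|\le d$. The table of $X_i$ has one *row* for each instantiation $u$ of its parents. We write $N$ for the total number of table entries, so $N\ge 2n$. A *partial instantiation* $y$ gives values to some of the variables. There are at most $(d+1)^n$ of them.

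A **possibilistic network** has entries $\pi_i(x|u)\in[0,1]$, with maximum 1 in each row. It defines

$$\pi(\omega)=\bigotimes_{i=1}^n\pi_i(x_i|u_i),\qquad \Pi(y)=\max_{\omega\models y}\pi(\omega),$$

where $\otimes$ is the minimum or the product. Product-based conditioning is $\Pi(q|e)=\Pi(q,e)/\Pi(e)$. When $\Pi(e)=1$, min-based and product-based conditioning both give $\Pi(q|e)=\Pi(q,e)$.

A **credal network** [5] has a nonempty closed convex set of probability distributions in each row. A *compatible Bayesian network* $\theta=(\theta_1,\dots,\theta_n)$ chooses one distribution in each row. The lower and upper probabilities are

$$\underline P(y)=\min_\theta P_\theta(y),\qquad \overline P(y)=\max_\theta P_\theta(y).$$

A Bayesian network is the case where all these sets are singletons.

An **interval-based possibilistic network** [1] has a closed subinterval of $[0,1]$ in each entry, and each row has at least one upper endpoint equal to 1. A *compatible network* chooses a degree in each interval so that every row has maximum 1. We write $\underline\Pi(y)$ and $\overline\Pi(y)$ for the minimum and maximum of $\Pi(y)$ over compatible networks.

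## 3 Related works and motivations

### 3.1 Probability-possibility transformations

The classical transformations convert a probability distribution, or a set of them, into a possibility distribution on the same domain [8, 16]. Benferhat, Levray and Tabia applied such transformations to credal networks and used them for approximate *MAP* inference [2, 3]. To our knowledge, no transformation that keeps an arbitrary graph was known to achieve an arbitrarily small loss per variable. Approximation schemes exist for Bayesian *MAP* [6] and credal updating [17], but they require bounded treewidth.

### 3.2 Replacing sums by maxima

Hashing reduces approximate counting to satisfiability [10, 19]. It has been applied to partition functions [9] and to Bayesian *MAP* [22]. These reductions add global constraints and so lose the graph.

Two lines of work act on one variable at a time and are the closest to our construction. Hazan and Jaakkola [11] bound the log-partition function from above by an expected maximum under independent unary perturbations. With Maji, they obtain lower bounds from copies of the variables [12]. Dell, Lapinskas and Meeks [7] subsample each domain at geometric rates. For a fixed number of variables, this estimates a count within a factor polylogarithmic in the domain size.

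Our construction combines this kind of local randomization with the standard tensor power trick. Its weights come from priority sampling [13], which is known to work with pairwise independence [21]. The new result is a single normalized network on the original graph, with domains of constant size, that serves all queries and handles credal tables. We also give a nearly matching lower bound, using the cut-and-paste method of communication complexity [14].

## 4 Approximate inference in possibilistic networks

**Definition 1** An *extension* of a credal network is a possibilistic network on the same graph whose domains $D_i'$ contain the original domains $D_i$. Its *distortion* is the least $\Delta\in[0,\infty]$ such that $\Pi(y)$ and $\overline P(y)$ are within a factor $2^\Delta$ for every partial instantiation $y$ by original values.

Given query variables $Q$ and evidence $e$, a *MAP answer* of an extension is an instantiation $q$ of $Q$ by original values that maximizes $\Pi(q,e)$. This is a query of the kind studied in [15]: the restriction to original values can be imposed by an observed child of each query variable.

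**Proposition 1** *If an extension has finite distortion $\Delta$, every MAP answer $q$ satisfies*
$$\overline P(q,e)\ge 2^{-2\Delta}\max_{q'}\overline P(q',e).$$

**Proof** For every $q'$ we have
$$\overline P(q,e)\ge2^{-\Delta}\Pi(q,e)\ge2^{-\Delta}\Pi(q',e)\ge2^{-2\Delta}\overline P(q',e).\qquad\square$$

**Example 1** Take $n$ independent fair coins. Without additional values, normalization gives some world possibility 1, although its probability is $2^{-n}$. The distortion is then at least $n$.

In a min-based extension with any domains, the world $(1,\dots,1)$ has the same possibility as one of the events $X_i=1$. The distortion is then at least $(n-1)/2$.

Small distortion therefore requires additional values and the product. It also requires that equal tables can be treated differently. Call a rule *deterministic and table-by-table* if it gives all Boolean variables the same finite enlarged domain and computes each new table from the old table alone.

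**Proposition 2** *For every such rule and every $n=4k$, there is a Boolean Bayesian network with $n$ variables and in-degree at most 2 whose product-based extension has distortion at least $n/8-1/2$.*

**Proof** For $m\ge2$, let $\mathcal C_m$ have fair roots $X_1,\dots,X_m$ and children $Y_1,\dots,Y_m$. The variable $Y_i$ has ordered parents $(X_i,X_{i+1})$, with indices modulo $m$, and equals 1 exactly when they agree. Let $y$ set all the children to 1.

The probability of $y$ is $2^{-k}$ in $k$ disjoint copies of $\mathcal C_2$, and $2^{1-2k}$ in $\mathcal C_{2k}$. Let $\alpha$ be its possibility in the extension of $\mathcal C_2$. Its possibility in the disjoint copies is $\alpha^k$. Repeating an optimal world of $\mathcal C_2$ periodically shows that its possibility in $\mathcal C_{2k}$ is at least $\alpha^k$. Hence the two distortions sum to at least $k-1$. $\square$

## 5 Overview of the solution

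### 5.1 Background on priority sampling

Let $\mathcal X$ be a finite set and let $M$ be the least power of two with $M\ge4|\mathcal X|$. A *priority function* on $\mathcal X$ is a random map
$$U:\mathcal X\to\{1/M,2/M,\dots,1\}$$
whose values are uniform and pairwise independent. A uniformly random affine map over $\mathbb F_2$, from a binary encoding of $\mathcal X$ to $\log M$ bits, provides one. We have

$$\mathbb E[1/U(x)]=\sum_{j=1}^M\frac1j\le1+\ln M. \tag{1}$$

The next lemma shows that a maximum weighted by priorities is rarely much smaller than an expectation. This remains true when the weights are truncated at 1, as possibility degrees must be.

**Lemma 1** *Let $p$ be a probability distribution on $\mathcal X$, and let $V:\mathcal X\to[0,1]$ satisfy $Z=\sum_xp(x)V(x)>0$. For a priority function $U$, put*
$$\Lambda=\frac{Z}{\max_x\ \min\{1,p(x)/U(x)\}\,V(x)}.$$
*Then $\mathbb E\sqrt\Lambda\le4$.*

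**Proof** Put $w(x)=p(x)V(x)/Z$, which is a probability distribution, and let
$$B=\{x:V(x)\ge Z/4\text{ and }w(x)\ge1/M\}.$$
Each of the two conditions excludes $w$-mass at most $1/4$, so $w(B)\ge1/2$.

Fix $t\ge4$. Call $x\in B$ *successful* if $U(x)\le t\,w(x)$. For a successful $x$, both $V(x)$ and $p(x)V(x)/U(x)$ are at least $Z/t$, so $\Lambda\le t$.

If $t\,w(x)\ge1$ for some $x\in B$, success is certain. Otherwise, each $x\in B$ succeeds with probability
$$\lfloor Mt\,w(x)\rfloor/M\ge t\,w(x)/2.$$
The number of successes then has mean $\mu\ge t/4$. By pairwise independence its variance is at most $\mu$. Chebyshev's inequality gives $\Pr[\Lambda>t]\le1/\mu\le4/t$. Therefore
$$\mathbb E\sqrt\Lambda=\int_0^\infty\Pr[\Lambda>s^2]\,ds\le2+\int_2^\infty\frac4{s^2}\,ds=4.\qquad\square$$

### 5.2 Description of the solution

The argument has four steps.

- We build a Bayesian network that compares two matrices through a small separator. An extension with few values cannot carry enough information across this separator.
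- We replace each variable by a tuple of $r$ copies and perturb it by priorities. Probabilities are raised to the power $r$, but the error per variable grows only polynomially in $r$. Taking $r$-th roots makes the error small.
- We show that normalization in an interval-based network encodes a universal quantifier.
- We use that quantifier to select the vertices of a credal network, which gives lower probabilities as well.

## 6 Analysis of graph-preserving transformations

### 6.1 From matrix comparison to a lower bound

#### 6.1.1 Definition of the comparison network

**Definition 2** For $b\ge2$, the Boolean Bayesian network $\mathcal B_b$ has three parts.

1. **Roots.** Independent fair bits form two matrices $A,B\in\mathbb F_2^{b\times b}$ and a vector $x\in\mathbb F_2^b$.
2. **Products.** Two separate deterministic circuits compute $Ax$ and $Bx$. Each has $b^2$ AND gates and $b(b-1)$ XOR gates.
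3. **Comparisons.** The variable $C_i$ equals 1 exactly when $(Ax)_i=(Bx)_i$.

This network has $6b^2$ variables and in-degree at most 2. If $c$ sets all the $C_i$ to 1, then

$$P(A,B,c)=2^{-2b^2-\operatorname{rank}(A-B)}. \tag{2}$$

For evidence $(A,c)$, the most probable matrix $B$ is thus $A$ itself.

#### 6.1.2 Lower bound for all extensions

**Theorem 1** *Let $K\ge2$, $\ell=\lceil\log K\rceil$ and $n\ge384\ell^2$. There are a Boolean Bayesian network with $n$ variables and in-degree at most 2, and sets $Q,E$ of variables, with the following property. Every min-based or product-based extension with at most $K$ values per variable has an evidence $e$ on $E$ and a MAP answer $q$ such that*
$$0<P(q,e)\le2^{-n/(768\ell)}\max_{q'}P(q',e).$$
*In particular, its distortion is at least $n/(1536\ell)$.*

**Proof** Put $b=8\ell$ and first consider an extension of $\mathcal B_b$. Let $S$ consist of the $2b$ variables holding $x$ and $Ax$.

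Split the tables into two groups. The first contains those of $A$, $x$ and the circuit for $Ax$, and the second contains the rest. The two groups share only variables of $S$. Since $\otimes$ distributes over the maximum, there are functions $f,g$ such that
$$\Pi(A,B,c)=\max_s f(A,s)\otimes g(B,s).$$
Here $s$ ranges over at most $K^{2b}\le2^{b^2/4}$ instantiations of $S$.

For each $A$, choose a pair $(B_A,s_A)$ that maximizes $f(A,s)\otimes g(B,s)$. At least $2^{3b^2/4}$ matrices $A$ have the same $s_A$, say $s$. A matrix of rank at most $b/4$ is the product of a $b\times(b/4)$ matrix and a $(b/4)\times b$ matrix, so there are at most $2^{b^2/2}$ such matrices. Hence there are $A,A'$ with
$$s_A=s_{A'}=s\quad\text{and}\quad\operatorname{rank}(A-A')>b/4.$$

Name them so that $g(B_{A'},s)\ge g(B_A,s)$. By monotonicity of $\otimes$, the matrix $B_{A'}$ is a *MAP* answer for $(A,c)$ as well as for $(A',c)$. By subadditivity of rank, one of $A-B_{A'}$ and $A'-B_{A'}$ has rank greater than $b/8=\ell$. For the corresponding evidence, (2) shows that this answer loses a factor at least $2^\ell$.

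Now take $m=\lfloor n/(384\ell^2)\rfloor\ge n/(768\ell^2)$ disjoint copies of $\mathcal B_b$, and add isolated variables to reach $n$. Let $Q$ contain the matrices $B$, and let $E$ contain the matrices $A$ and the comparisons. Apply the argument above to each copy. The resulting answers together form a *MAP* answer that loses a factor at least $2^{m\ell}$. The distortion bound follows from Proposition 1. $\square$

The theorem places no limit on the time spent computing the extension, which may even be tailored to $Q$ and $E$.

### 6.2 From credal networks to product-based possibilistic networks

#### 6.2.1 Definition of the possibilistic network associated with a credal network

**Definition 3** Given a credal network and an integer $r\ge1$, the product-based network $\mathcal{PN}_r$ on the same graph is defined as follows.

1. **Domains.** Put $D_i'=D_i^r\cup\{\bot\}$. An original value $x$ is identified with $(x,\dots,x)$.
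2. **Priorities.** Draw a priority function $U_i$ on $D_i^r$, independently for each $i$.
3. **Tables.** For a tuple $z=(z^1,\dots,z^r)$ and parent tuples $u=(u^1,\dots,u^r)$, write $\theta_i^{(r)}(z|u)=\prod_j\theta_i(z^j|u^j)$. Define
$$a_i^\theta(z|u)=\begin{cases}1&\text{if }z=\bot,\\0&\text{if }z\ne\bot\text{ and some parent is }\bot,\\ \min\{1,\ \theta_i^{(r)}(z|u)/U_i(z)\}&\text{otherwise,}\end{cases}$$
and set $\pi_i(z|u)=\max_\theta a_i^\theta(z|u)^{1/r}$.

The value $\bot$ normalizes every row. The table $\pi_i$ depends only on the credal table of $X_i$ and on $U_i$.

**Example 2** Let a Boolean root have probabilities $(3/4,1/4)$, and let $r=2$. One possible outcome is:

| Value | $00$ | $01$ | $10$ | $11$ | $\bot$ |
|---|---|---|---|---|---|
| Tuple probability | $9/16$ | $3/16$ | $3/16$ | $1/16$ | |
| Priority | $1$ | $2/16$ | $12/16$ | $4/16$ | |
| Possibility | $3/4$ | $1$ | $1/2$ | $1/2$ | $1$ |

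#### 6.2.2 Bound on the distortion

For a compatible $\theta$, define
$$F_\theta(y)=\max_{z\models y}\prod_i a_i^\theta(z_i|u_i),$$
where $z$ ranges over worlds of the enlarged domains. The tables $\theta_i$ are chosen independently of one another, so in $\mathcal{PN}_r$ we have

$$\Pi(y)^r=\max_\theta F_\theta(y). \tag{3}$$

**Lemma 2** *Let $\Theta$ be a nonempty finite set of compatible Bayesian networks, fixed before the priorities are drawn. With probability at least $1-2^{-n}$, for all $\theta\in\Theta$ and all $y$, the numbers $F_\theta(y)^{1/r}$ and $P_\theta(y)$ are within a factor $2^\Delta$, where*
$$\Delta=\frac{8n\log(rd+1)+2\log|\Theta|}{r}.$$

**Proof** Fix $\theta$, $y$ and $\delta\in(0,1)$. Renumber the variables of $y$ and their ancestors as $X_1,\dots,X_h$, in topological order. In a world of positive weight that extends $y$, none of them equals $\bot$. All other variables can be set to $\bot$ at no cost. Thus $F_\theta(y)$ is a maximum over tuples $z_1,\dots,z_h$ that extend $y$.

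The tables $\theta_i^{(r)}$ for $i\le h$ describe $r$ independent samples of $X_1,\dots,X_h$. Let $\mathcal E$ be the event that all $r$ samples extend $y$. Its probability is $P_\theta(y)^r$. If this is zero then $F_\theta(y)=0$, so assume it is positive.

★ *Upper estimate.* Bounding the maximum by a sum gives
$$F_\theta(y)\le\sum_{(z_1,\dots,z_h)\in\mathcal E}\ \prod_{i\le h}\frac{\theta_i^{(r)}(z_i|u_i)}{U_i(z_i)}.$$
By (1), $\mathbb E[1/U_i(z_i)]\le1+\ln(8d^r)\le rd+2$. The $U_i$ are independent, so $\mathbb E F_\theta(y)\le(rd+2)^nP_\theta(y)^r$. By Markov's inequality, except with probability at most $\delta$,

$$F_\theta(y)\le\delta^{-1}(rd+2)^nP_\theta(y)^r. \tag{4}$$

★ *Lower estimate.* Let $V_i(z_1,\dots,z_i)$ be the probability of $\mathcal E$ when the first $i$ tuples are fixed and the others are sampled from their tables. Then $V_0=P_\theta(y)^r$, the function $V_h$ is the indicator of $\mathcal E$, and
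$$V_{i-1}=\sum_{z_i}\theta_i^{(r)}(z_i|u_i)\,V_i.$$

Choose $z_1,\dots,z_h$ in turn, letting $z_i$ maximize $a_i^\theta(z_i|u_i)V_i$, with ties broken in a fixed order. Every $V_i$ along this sequence is positive. In particular $V_h=1$, so the sequence extends $y$. Put
$$\Lambda_i=\frac{V_{i-1}}{a_i^\theta(z_i|u_i)\,V_i}.$$
The product telescopes, giving $F_\theta(y)\ge P_\theta(y)^r/\prod_i\Lambda_i$.

The tuples $z_1,\dots,z_{i-1}$ depend only on $U_1,\dots,U_{i-1}$. Lemma 1 therefore gives
$$\mathbb E\big[\sqrt{\Lambda_i}\mid U_1,\dots,U_{i-1}\big]\le4.$$
Hence $\mathbb E\prod_i\sqrt{\Lambda_i}\le4^n$. By Markov's inequality, except with probability at most $\delta$,

$$F_\theta(y)\ge\delta^2\,16^{-n}P_\theta(y)^r. \tag{5}$$

★ *All queries together.* Take $\delta=2^{-n-1}(d+1)^{-n}|\Theta|^{-1}$. With probability at least $1-2^{-n}$, both (4) and (5) hold for every $\theta\in\Theta$ and every $y$. The logarithms of their error factors are at most, respectively,
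$$n\log(rd+2)+2n+n\log(d+1)+\log|\Theta|$$
and
$$8n+2n\log(d+1)+2\log|\Theta|.$$
Since $\log(rd+1)\ge\log3$, both are at most $r\Delta$. $\square$

**Theorem 2** *For every credal network and every $r\ge1$, the extension $\mathcal{PN}_r$ has at most $d^r+1$ values per variable. With probability at least $1-2^{-n}$, its distortion is at most*
$$\frac{8N\log(rd+1)}r.$$
*For a Bayesian network, $N$ can be replaced by $n$, whatever the in-degree.*

**Proof** For a Bayesian network, apply Lemma 2 with $|\Theta|=1$.

For a credal network we use the method of types. Suppose that the table of $X_i$ has $N_i$ entries. As a function of $\theta_i$, the quantity $\theta_i^{(r)}(z|u)$ is a monomial in these entries with exponents in $\{0,\dots,r\}$. There are at most $(r+1)^{N_i}$ such monomials. For each of them, fix a compatible table that maximizes it.

Let $\Theta$ contain all networks assembled from these tables and, for each $y$, one network attaining $\overline P(y)$. This set does not depend on the priorities, and
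$$|\Theta|\le(r+1)^N+(d+1)^n\le2(rd+1)^N.$$

For any world $z$, some member of $\Theta$ maximizes all the factors $a_i^\theta(z_i|u_i)$ at once. By (3) and the choice of $\Theta$,
$$\Pi(y)=\max_{\theta\in\Theta}F_\theta(y)^{1/r},\qquad\overline P(y)=\max_{\theta\in\Theta}P_\theta(y).$$
Lemma 2 compares these maxima term by term. The stated bound follows from $8n\le4N$ and $2\log|\Theta|\le3N\log(rd+1)$. $\square$

The proof does not use convexity. If the rows are listed by their vertices, $\theta$ can be restricted to vertices, where upper probabilities are attained. Each entry is then found by scanning the lists. The $r$-th roots can be omitted when only *MAP* answers are needed.

**Corollary 1** *Fix bounds, each at least 2, on the domain size and the in-degree. For all sufficiently large $K$ and all $n\ge384\lceil\log K\rceil^2$, the best distortion that extensions with at most $K$ values can guarantee on $n$-variable credal networks lies between*
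$$\Omega\!\left(\frac n{\log K}\right)\quad\text{and}\quad O\!\left(\frac{n\log\log K}{\log K}\right).$$
*The same bounds hold for the logarithm of the approximation ratio of their MAP answers. As $\varepsilon\to0$, distortion $\varepsilon n$ for all $n$ is attainable with $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ values and requires $2^{\Omega(1/\varepsilon)}$ values.*

**Proof** Here $N=O(n)$. For the upper bounds, use Proposition 1 and Theorem 2, with $r=\lfloor\log_d(K-1)\rfloor$ or with $r$ a suitable multiple of $\varepsilon^{-1}\log\varepsilon^{-1}$. The lower bounds follow from Theorem 1. $\square$

## 7 Analysis of interval-based possibilistic networks

### 7.1 From quantified 3SAT to *MAP* querying interval-based networks

**Definition 4** The input consists of an interval-based network with rational endpoints, query variables $Q$, evidence $e$ and a rational $t\in(0,1]$.

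- **Maximax-MAP** asks whether some $q$ satisfies $\overline\Pi(q,e)\ge t$.
- **Maximin-MAP** asks whether some $q$ satisfies $\underline\Pi(q,e)\ge t$.

**Example 3** Let a Boolean root have the interval $[0,1]$ for both values, and let its child always be true. The chain rule applied to the lower endpoints gives degree 0 to every world. Yet the event that the child is true has possibility 1 in every compatible network. So $\underline\Pi$ cannot be computed from the lower endpoints alone.

**Theorem 3** *Under the compatible-network semantics, for both the minimum and the product, Maximax-MAP is NP-complete and Maximin-MAP is $\Sigma_3^p$-complete. The latter hardness holds for Boolean variables, in-degree at most 2 and imprecise roots only. It also holds with $\Pi(q|e)$ in place of $\Pi(q,e)$.*

**Proof** The degree $\Pi(y)$ is nondecreasing in every entry. The upper endpoints form a compatible network, so Maximax-MAP is the ordinary problem, which is *NP*-complete [15].

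★ *Membership.* Call a compatible network *basic* if, in each row, one entry is set to 1 and the others are set to their lower endpoints. Every compatible network dominates a basic one entry by entry. Maximin-MAP therefore asks whether there is $q$ such that, for every basic network, there is $\omega\models(q,e)$ with $\pi(\omega)\ge t$. This is a $\Sigma_3^p$ statement.

★ *Hardness.* Deciding $\exists a\,\forall b\,\exists c\ \varphi(a,b,c)$ for a 3CNF formula $\varphi$ is $\Sigma_3^p$-complete [20]. Create a root for each variable of the formula, and three further roots $R,S,T$. Both values of $T$ and of each $b$-root receive $[0,1]$. Both values of every other root receive $[1,1]$. Add deterministic gates with at most two inputs that compute
$$(\neg R\wedge\varphi(a,b,c))\ \vee\ (R\wedge(S=T)).$$
Let $e$ assert that the output is true, let $Q=(a,R,S)$, and let $t=1$.

Basic networks correspond to assignments of $(b,T)$. If $q$ has $R=1$, choosing $T\ne S$ gives $\underline\Pi(q,e)=0$. If $q$ has $R=0$, then $\underline\Pi(q,e)=1$ exactly when $\forall b\,\exists c\ \varphi(a,b,c)$. This proves hardness.

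Finally, every compatible network has $\Pi(e)=1$: take fully possible values of $b$ and $T$, with $R=1$ and $S=T$. Conditioning on $e$ therefore leaves the degrees of $(q,e)$ unchanged. $\square$

### 7.2 From credal networks to interval-based networks

Theorem 1 rules out a small overall error with small domains on the original graph. We now allow auxiliary variables, in the spirit of the hashing reductions [10, 22]. Vertices of credal sets are selected by additional roots, as in the construction of Cano, Cano and Moral [4].

**Theorem 4** *Let a credal network be given by lists of rational vertices, with total encoding length $L$, and let $1/\varepsilon$ be a positive integer. A randomized algorithm, running in time polynomial in $L$ and $1/\varepsilon$, builds an interval-based network. It contains the variables $X_i$, with domains $D_i\cup\{\bot\}$, and auxiliary variables. With probability at least $1-2^{-n}$:*

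1. *For either chain rule and every partial instantiation $y$ by original values, $\underline\Pi(y)$ and $\overline\Pi(y)$ are within a factor $2^\varepsilon$ of $\underline P(y)$ and $\overline P(y)$, respectively.*
2. *For the product and all $q,e$ with $\overline P(e)>0$, the same holds for the lower and upper conditional values of $q$ given $e$. These are taken over the compatible networks that give $e$ a positive degree.*

**Proof** Let $\Theta$ be the set of networks that choose a listed vertex in each row, so $|\Theta|\le2^L$. Choose $r$ polynomial in $L$ and $1/\varepsilon$ such that Lemma 2 gives $\Delta\le\varepsilon/4$. Use affine priority functions, which have polynomial descriptions, and assume that the conclusion of the lemma holds.

★ *Construction.* Put $\rho=1-\varepsilon/8$, so that $\rho\ge2^{-\varepsilon/4}$. There are three kinds of roots.

- For each row, a *selector* ranges over the listed vertices. Each of its values has the interval $[0,1]$.
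- Boolean roots, with both values of degree 1, encode a world $z\in\prod_i(D_i^r\cup\{\bot\})$. Unused codes stand for $\bot$.
- A root $J\in\{0,\dots,8L/\varepsilon\}$ gives degree $\rho^j$ to the value $j$.

The selectors specify some $\theta\in\Theta$. A deterministic Boolean circuit tests whether
$$\prod_i a_i^\theta(z_i|u_i)\ge\rho^{rJ}.$$
This is exact arithmetic on rationals of polynomial length, so polynomially many gates with two inputs suffice. The variable $X_i$ takes the value $x$ if the test succeeds and $z_i=(x,\dots,x)$. Otherwise it takes $\bot$. It reads its value from $\lceil\log(|D_i|+1)\rceil$ gates, so its table also has polynomial size.

★ *Fixed selectors.* Let $\Pi_\theta$ be the measure of the compatible network that gives degree 1 to the selector values $\theta$ and degree 0 to the others. Under either chain rule, $\Pi_\theta(y)$ is the largest available $\rho^j$ not exceeding $F_\theta(y)^{1/r}$, or 0 if there is none.

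A positive $F_\theta(y)^{1/r}$ is at least $2^{-L}$, because priorities are at most 1 and every world of positive probability has probability at least $2^{-L}$. Also $\rho^{8L/\varepsilon}\le2^{-L}$. Rounding therefore loses a factor at most $1/\rho$. So $\Pi_\theta(y)$ and $P_\theta(y)$ are within a factor $2^{\varepsilon/2}$, and the corresponding conditional values are within $2^\varepsilon$.

★ *All compatible networks.* It remains to check that, on both sides, the extreme values are attained on $\Theta$.

By multilinearity in the rows, the joint distribution of every compatible Bayesian network is a mixture of the $P_\theta$ with $\theta\in\Theta$. Every compatible possibilistic network satisfies
$$\Pi(y)=\max_{\theta\in\Theta}\ w(\theta)\otimes\Pi_\theta(y),$$
where $w$ is the joint possibility distribution of the selectors and $\max w=1$. In both cases, the degree of $y$ lies between its extremes over $\Theta$. This proves the first claim.

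For the second claim, suppose that $\alpha\Pi_\theta(e)\le\Pi_\theta(q,e)\le\beta\Pi_\theta(e)$ for all $\theta$. These inequalities survive multiplication by $w(\theta)$ and maximization. The analogous inequalities for $P_\theta$ survive mixing. Hence the conditional extremes are also attained on $\Theta$. $\square$

## 8 Conclusions

For bounded in-degree and bounded domains, a product-based possibilistic network can approximate the upper probabilities of a credal network on the same graph, with an arbitrarily small loss per variable. The required number of values is independent of the size of the network. This gives the proposal of [15] a worst-case guarantee. Interval-based networks with auxiliary variables capture lower probabilities too, but their maximin *MAP* problem is $\Sigma_3^p$-complete.

The transformations do not make inference polynomial, since possibilistic *MAP* remains *NP*-hard in general. Two questions are left open. The first is whether the factor $\log\log K$ in Corollary 1 can be removed. The second concerns the consistency principle $\overline P(y)\le\Pi(y)$. Our guarantee is two-sided and does not imply this inequality, and we do not know how many values are needed to obtain it together with small distortion.

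## References

[1] S. Benferhat, S. Lagrue and K. Tabia. Interval-based possibilistic networks. In *SUM*, 2014.

[2] S. Benferhat, A. Levray and K. Tabia. Probability-possibility transformations: application to credal networks. In *SUM*, pages 203–219, 2015.

[3] S. Benferhat, A. Levray and K. Tabia. Approximating MAP inference in credal networks using probability-possibility transformations. In *ICTAI*, 2017.

[4] A. Cano, J. E. Cano and S. Moral. Convex sets of probabilities propagation by simulated annealing on a tree of cliques. In *IPMU*, 1994.

[5] F. G. Cozman. Credal networks. *Artificial Intelligence*, 120(2):199–233, 2000.

[6] C. P. de Campos. New complexity results for MAP in Bayesian networks. In *IJCAI*, pages 2100–2106, 2011.

[7] H. Dell, J. Lapinskas and K. Meeks. Approximately counting and sampling small witnesses using a colorful decision oracle. *SIAM Journal on Computing*, 51(4), 2022.

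[8] D. Dubois, H. Prade and S. Sandri. On possibility/probability transformations. In *Fuzzy Logic: State of the Art*. Kluwer, 1993.

[9] S. Ermon, C. Gomes, A. Sabharwal and B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. In *ICML*, 2013.

[10] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.

[11] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

[12] T. Hazan, S. Maji and T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. In *NIPS*, 2013.

[13] N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

[14] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

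[15] A. Levray, S. Benferhat and K. Tabia. Possibilistic networks: computational analysis of MAP and MPE inference. *International Journal on Artificial Intelligence Tools*, 29(3–4):2060005, 2020.

[16] M.-H. Masson and T. Denoeux. Inferring a possibility distribution from empirical data. *Fuzzy Sets and Systems*, 157(3):319–340, 2006.

[17] D. D. Mauá, C. P. de Campos and M. Zaffalon. A fully polynomial time approximation scheme for updating credal networks of bounded treewidth and number of variable states. In *ISIPTA*, 2011.

[18] J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21:101–133, 2004.

[19] L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.

[20] L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[21] M. Thorup. Bottom-k and priority sampling, set similarity and subset sums with minimal independence. In *STOC*, 2013.

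[22] Y. Xue, Z. Li, S. Ermon, C. Gomes and B. Selman. Solving marginal MAP problems with NP oracles and parity constraints. In *NIPS*, 2016.
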